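\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{A Classification of the Finite Markov Chain Models on which\\ the Minimum Density Power Divergence Estimator is Fully Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum density power divergence estimator (MDPDE) is expected to lose some efficiency whenever its tuning parameter $\alpha$ is positive. For each $\alpha>0$, we determine all smooth parametric finite Markov chain models, multinomial models included, on which it loses none. At $\alpha=1$ these are the models on which least squares and maximum likelihood have equivalent estimating equations. The defining condition is an overdetermined differential system, but we show that it is integrable. The critical values of one explicit function form coordinates on the probability simplex that are orthogonal for the Fisher information and for the divergence at once. Near a generic point, every efficient model consists of coordinate planes, linked across rows by a Loewner equation. In particular, nonlinear efficient models exist in every dimension. In contrast, efficiency at two positive values of $\alpha$ forces a model with tied entries, and on such a model no Fisher consistent estimator has a smaller maximum bias than the maximum likelihood estimator. We also classify the efficient linear models, which disproves a conjecture of Ghosh and gives its correct form.
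\end{abstract}

\section{Introduction}

Robust inference based on the density power divergence (DPD) of Basu et al.\ (1998) rests on a compromise. A tuning parameter $\alpha>0$ reduces the weight of improbable observations, and some efficiency at the model is given up in return. The loss has been tabulated for many particular models. This paper asks for which models it is zero.

Let $X_0,\ldots,X_T$ be observations from a Markov chain on $\{1,\ldots,K\}$. Write $\widehat\pi_{io}$ for the relative frequency of state $i$, and $\widehat\pi_{ij}$ for the proportion of transitions from $i$ that go to $j$. The transition matrix is modelled by $P(\theta)=(p_{ij}(\theta))$, with $\theta$ in a connected open set $\Theta\subseteq\mathbb R^d$. We keep the assumptions of Ghosh (2020) throughout.
\begin{itemize}
\item[(A1)] The set $C=\{(i,j):p_{ij}(\theta)>0\}$, of size $c$, does not depend on $\theta$, and the chain is irreducible.
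\item[(A2)] The functions $p_{ij}$ are twice continuously differentiable.
\item[(A3)] The derivative $J(\theta)=\partial P/\partial\theta$ has rank $d$.
\end{itemize}
With $\psi_{ij}=\partial\log p_{ij}/\partial\theta$, the minimum DPD estimator (MDPDE) solves
\begin{equation}\label{U}
U_\alpha(\theta):=\sum_{(i,j)\in C}\widehat\pi_{io}\,\psi_{ij}(\theta)\,p_{ij}(\theta)^\alpha\,\{p_{ij}(\theta)-\widehat\pi_{ij}\}=0 .
\end{equation}
It is the maximum likelihood estimator (MLE) at $\alpha=0$ and the least squares estimator at $\alpha=1$. Ghosh (2020) derived its asymptotic variance $\Sigma_\alpha(\theta)$ at the model and its influence function. We call a model \emph{$\alpha$-efficient} if $\Sigma_\alpha(\theta)=\Sigma_0(\theta)$ for all $\theta\in\Theta$.

In Section B of the supplement to that paper, it is observed that the MDPDE of the reflecting simple random walk equals the MLE for every $\alpha$. It is conjectured there that this happens, with no gain in robustness, whenever $P(\theta)$ is linear in $\theta$. Behind the conjecture lies an older question: when is least squares efficient? For linear regression, Zyskind (1967) and Kruskal (1968) showed that the regression space must be invariant under the error covariance. The same argument applies to each tangent space of a curved model. It does not tell us which models satisfy the condition, because the operator now changes from point to point. For $d\geq2$ one obtains an overdetermined system of partial differential equations, which might be expected to have only trivial solutions.

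We solve this system. Its integrability (Theorem \ref{T:coord}) comes from a coordinate system on the simplex that is orthogonal for the Fisher information and for the DPD simultaneously. At $\alpha=1$ the coordinates are, up to a logarithm, the critical values of the polynomial $\prod_j(1-p_js)$. Fixing any of these critical values thus gives a multinomial model whose normal equations are equivalent to its likelihood equations. Our main result, Theorem \ref{T:main}, lists all $\alpha$-efficient Markov chain models near their generic points. We then obtain two global classifications: of the models that are efficient for two values of $\alpha$ (Theorem \ref{T:two}), and of the linear models that are efficient for one value (Theorem \ref{T:lin}). These settle the conjecture. Two further results show that the integrability is special to the DPD and its close relatives, and that full efficiency cannot occur for smooth densities on a connected sample space.

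Several ingredients come from earlier work. An average minimizes every expected Bregman divergence (Banerjee et al., 2005), which explains the tied models below. Isotonic regression has a similar property (Barlow and Brunk, 1972). Minimum disparity estimators are efficient on every regular model (Lindsay, 1994; Men\'endez et al., 1999), so our question does not arise for them. The equation for our eigenvalues is the usual secular equation (Golub, 1973). The use of critical values as coordinates goes back, for real polynomials, to Davis (1957). Their use as orthogonal coordinates, and their link with Loewner's equation, are known in the theory of integrable systems (Dubrovin, 1996; Gibbons and Tsarev, 1999), and Lemma \ref{L}(b) is a relation of Gibbons--Tsarev type. We are not aware of an earlier appearance of this structure in the comparison of estimators.

All proofs are given in the Appendix.

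\section{Fully Efficient Models}

\subsection{A Pointwise Criterion}

Let $\mathcal T$ be the space of matrices supported on $C$ whose rows sum to zero, and let $V_\theta\subseteq\mathcal T$ be spanned by the $d$ components of $J=J(\theta)$. With $(\pi_{io})$ the stationary distribution of $P(\theta)$, put
$$
\langle v,v'\rangle=\sum_{(i,j)\in C}\pi_{io}\frac{v_{ij}v'_{ij}}{p_{ij}},
\qquad
(A_\alpha v)_{ij}=p_{ij}^\alpha v_{ij}-p_{ij}\sum_k p_{ik}^\alpha v_{ik}.
$$
The operator $A_\alpha$ acts on each row separately. It is self-adjoint and positive on $\mathcal T$, since $\langle v,A_\alpha v'\rangle=\sum\pi_{io}p_{ij}^{\alpha-1}v_{ij}v'_{ij}$. In terms of $d\times d$ matrices of inner products, the variance in Theorem 2.1 of Ghosh (2020) is
\begin{equation}\label{Sigma}
\Sigma_\alpha=\Psi_\alpha^{-1}\langle A_\alpha J,A_\alpha J\rangle\Psi_\alpha^{-1},
\qquad \Psi_\alpha=\langle J,A_\alpha J\rangle .
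\end{equation}
The influence function is the derivative at $\epsilon=0$ of the estimator under $(1-\epsilon)P(\theta)+\epsilon D$, where $D$ is a deterministic transition matrix supported on $C$. The following is the Zyskind--Kruskal criterion in our setting.

\begin{proposition}\label{P:crit}
For given $\theta$ and $\alpha>0$, the following are equivalent.
\begin{itemize}
\item[(i)] $\Sigma_\alpha(\theta)=\Sigma_0(\theta)$.
\item[(ii)] The MDPDE and the MLE have the same influence function at $P(\theta)$.
\item[(iii)] $A_\alpha V_\theta\subseteq V_\theta$.
\item[(iv)] There is a nonsingular matrix $M(\theta)$ such that $U_\alpha(\theta)=M(\theta)U_0(\theta)$ for all weights $\widehat\pi_{io}$ and all transition matrices $(\widehat\pi_{ij})$ supported on $C$.
\end{itemize}
\end{proposition}

On an $\alpha$-efficient model, the two estimating equations therefore have the same roots in every sample.

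\subsection{Doubly Orthogonal Coordinates for One Row}

Fix $\alpha>0$, and let $p=(p_j)$ list the positive entries of one row. Let $x_1<\cdots<x_m$ be their distinct values and $n_1,\ldots,n_m$ the multiplicities. The \emph{chamber} of $p$ is the set of positive probability vectors with the same ties and the same ordering. It has dimension $m-1$. The function
$$
\Phi(z)=\sum_j\frac{p_j}{z-p_j^\alpha}
$$
has one simple zero $t_k$ in each interval $(x_k^\alpha,x_{k+1}^\alpha)$, and no other zeros. We call $t_1,\ldots,t_{m-1}$ the \emph{nodes} of the row. Fix an antiderivative $G$ of $1/(1-y^\alpha)$ on $(0,1)\cup(1,\infty)$, and define
\begin{equation}\label{LR}
L(z)=\sum_jG\big(p_jz^{-1/\alpha}\big),\qquad R_k(p)=L(t_k),\qquad v^k_j=\frac{p_j}{p_j^\alpha-t_k}.
\end{equation}
Since $L'(z)=-\alpha^{-1}z^{-1/\alpha}\Phi(z)$, each node is a nondegenerate local minimum of $L$. For $\alpha=1$ we may take $G(y)=-\log|1-y|$. The numbers $e^{-R_k}$ are then the local maxima of $|\prod_j(1-p_js)|$ as a function of $s$.

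\begin{theorem}\label{T:coord}
The map $(R_1,\ldots,R_{m-1})$ is an analytic diffeomorphism of the chamber onto an open subset of $\mathbb R^{m-1}$. The $k$-th coordinate line has direction $v^k$, and $A_\alpha v^k=t_kv^k$. The coordinates are therefore orthogonal for both $\sum_j dp_j^2/p_j$ and $\sum_jp_j^{\alpha-1}dp_j^2$, and fixing any subset of them gives an $\alpha$-efficient model for the row.
\end{theorem}

\begin{remark}
Suppose that a transition matrix has no ties within rows and that the nodes of all its rows are distinct. Then $A_\alpha$ has $c-K$ simple eigenvalues nearby. Hence exactly $\binom{c-K}{d}$ germs of $d$-dimensional $\alpha$-efficient models pass through this matrix, namely the coordinate planes.
\end{remark}

\subsection{The Classification}

In most Markov chain models, several rows share parameters. To describe how this can happen we need one more notion. Near a node $t$ there is a unique analytic map $\iota$, other than the identity, with $\iota(t)=t$ and $L\circ\iota=L$. It exchanges points of equal height on the two sides of the minimum, and we call it the \emph{reflection} at $t$.

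A \emph{block} is a set of rows, depending on parameters of its own, of one of the following types.
\begin{itemize}
\item[(I)] There is one parameter. Each row moves with nonzero speed along one of its coordinate lines, and the nodes belonging to these lines remain equal to one another.
\item[(II)] There are $r\geq2$ parameters. One row, the \emph{leader}, ranges over a small neighbourhood of a base point in an $r$-dimensional coordinate plane. At the base point, every other row has the corresponding $r$ nodes among its own nodes, with the same reflections as the leader. Each entry $\widetilde p$ of such a row moves so that $L(\widetilde p^{\,\alpha})$ stays constant, where $L$ is the function (\ref{LR}) of the leader. If $\widetilde p^{\,\alpha}$ starts at a singularity or at a critical point of $L$, it follows that point instead.
\end{itemize}

\begin{theorem}\label{T:main}
Fix $\alpha>0$.
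\begin{itemize}
\item[(i)] The rows produced by rule (II) remain probability vectors.
\item[(ii)] A model is $\alpha$-efficient if and only if, near every point of a dense open subset of $\Theta$ and after a change of parameters, it consists of constant rows and of blocks that vary independently.
\item[(iii)] In a block of type (II), with parameters $u_1,\ldots,u_r$ and corresponding nodes $t_1,\ldots,t_r$, all entries of all rows solve the same Loewner equation
\begin{equation}\label{Loe}
\frac{\partial p_{ij}}{\partial u_l}=\gamma_l(u)\,\frac{p_{ij}}{p_{ij}^\alpha-t_l(u)},\qquad l=1,\ldots,r,
\end{equation}
with $\gamma_l\ne0$. If $\alpha$ is irrational, the rows of such a block are rearrangements of one another.
\end{itemize}
\end{theorem}

A node is never constant along its own coordinate line (Lemma \ref{L}(d)). Away from isolated points it can thus serve as the common parameter, and so blocks of type (I) can link quite unrelated rows. Example 4 shows that the last statement in (iii) fails at $\alpha=1$.

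\subsection{Two Tuning Parameters, and Linear Models}

A \emph{tied model} consists of constant rows and of groups of rows. Each group has positive integers $n_1,\ldots,n_m$ and a free positive probability vector $(q_1,\ldots,q_m)$. Every row in the group contains the entry $q_k/n_k$ in $n_k$ fixed positions, for each $k$. Different groups vary independently. The reflecting random walk and the unrestricted chain are tied models.

\begin{theorem}\label{T:two}
The following are equivalent.
\begin{itemize}
\item[(i)] The model is $\alpha$-efficient for two different values $\alpha>0$.
\item[(ii)] The model is $\alpha$-efficient for every $\alpha>0$.
\item[(iii)] $P(\Theta)$ is an open subset of a tied model.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T:lin}
Let $P(\theta)$ be affine in $\theta$. For $\alpha\neq1$, the model is $\alpha$-efficient if and only if it is an open subset of a tied model. For $\alpha=1$ the same holds with one relaxation: in a group with $m=2$, the pair $(n_1,n_2)$ may depend on the row, provided that $1/n_1+1/n_2$ does not.
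\end{theorem}

On a tied model the MDPDE thus brings no robustness. The next result shows that this is a property of the model and not a weakness of the DPD.

\begin{proposition}\label{P:bias}
Consider a tied model, parametrized by the collection $q$ of its probability vectors. Let $\mathcal N_\epsilon$ be the set of matrices $(1-\epsilon)P(q)+\epsilon D$, where $0<\epsilon<1$ and $D$ is any transition matrix supported on $C$. In any norm, the maximum bias of the MLE over $\mathcal N_\epsilon$ is $\epsilon\sup_{q'}\|q'-q\|$. No Fisher consistent functional has a smaller maximum bias, for any $q$ and any $\epsilon$.
\end{proposition}

\section{Examples and Illustrations}

\subsection{Example 1: Linear Models}

Let all three rows of a three-state chain equal $(\theta,2\theta,1-3\theta)$, and let $\widehat\pi_j$ be the pooled frequency of moves to $j$. The MLE is $(\widehat\pi_1+\widehat\pi_2)/3$, while the MDPDE at $\alpha=1$ is $(4\widehat\pi_1+5\widehat\pi_2)/14$. This already contradicts the conjecture, and Theorem \ref{T:lin} shows that the model is efficient for no $\alpha>0$.

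The gain in robustness in a linear model can even be unbounded. Let all rows equal
$$
\big(\eta^2+\eta\theta,\ \tfrac12+\theta,\ \tfrac12-\eta^2-(1+\eta)\theta\big),
$$
take $\theta=0$, and let $\eta\downarrow0$. The Fisher information tends to $5$ and the first score is $1/\eta$, so the supremum of the influence function of the MLE is asymptotic to $1/(5\eta)$. At $\alpha=1$ this supremum tends to $1/2$ and the variance tends to $1/4$, an efficiency of 80\%.

\subsection{Example 2: The Random Walk with Binomial Steps}

In Example 1 of Ghosh (2020), each interior row is $((1-\theta)^2,2\theta(1-\theta),\theta^2)$. By Proposition \ref{P:crit}, efficiency requires that $\psi_j(p_j^\alpha-t)$ be independent of $j$ for some $t$. For $\theta<1/3$ we have $p_1>p_2>p_3$, so $1/\psi_j$ would have to be monotone in $j$. But $1/\psi_1<0<1/\psi_3<1/\psi_2$, and hence there is a loss for every $\alpha>0$. At $\theta=1/2$ the tangent vector $(-1,0,1)$ is an eigenvector of every $A_\alpha$. This explains the row of 100\% efficiencies in Table 1 of that paper.

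\subsection{Example 3: A Nonlinear Efficient Random Walk}

Put $h=\theta(1-\theta)$, and change the interior rows of Example 2 to
$$
p(\theta)=\frac{\big((1-\theta)^2,\ \theta^2(1-\theta)^2,\ \theta^2\big)}{(1-h)^2},\qquad 0<\theta<1 .
$$
On this curve the cubic $\prod_j(1-p_js)$ has local maximum $1$. Direct differentiation gives
$$
p_j\psi_j=\frac{3h^2}{(1-h)^3}\,\psi_j+\frac{2h(2+h)(2\theta-1)}{(1-h)^4},\qquad j=1,2,3 .
$$
Therefore $U_1=3h^2(1-h)^{-3}U_0$ in every sample. By Theorem \ref{T:two}, the model is efficient for no other $\alpha>0$.

\subsection{Example 4: Different Rows with Two Common Parameters}

Let $\alpha=1$. Let $y$ vary near a positive probability vector with three distinct entries, and put $f(s)=\prod_{k=1}^3(1-y_ks/n)$. For large $n$, the equation $f(s)=-1/n$ has three positive roots, and their reciprocals add up to $1/(n+1)$. Let one row contain each $y_k/n$ exactly $n$ times, and let another contain each of these reciprocals $n+1$ times. For both rows, $L(z)$ is a function of $f(1/z)$. They share their nodes and reflections and form a block of type (II), although they have different numbers of positive entries.

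\section{Further Extensions}

\subsection{Other Sampling Schemes}

The operator $A_\alpha$ does not involve the weights $\pi_{io}$. Our classification therefore applies to any finite collection of multinomial rows with positive limiting weights. This covers multiple sequences, chains of higher order, panels with time-dependent transition probabilities, and categorical regression with finitely many design points.

\subsection{Other Divergences}

Replace $p^\alpha$ in (\ref{U}) by a smooth positive weight $w(p)$ with $w'>0$ on $(0,1)$. This corresponds to the separable Bregman divergence whose generator has second derivative $w(p)/p$. The integrability in Theorem \ref{T:coord} fails for all such weights outside a finite-dimensional family.

\begin{proposition}\label{P:w}
Suppose that every positive probability vector with four distinct values, of any length, lies on a two-parameter model within its chamber that is efficient for the weight $w$. Then $pw'(p)$ is a polynomial of degree at most two in $w(p)$.
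\end{proposition}

The DPD is the case $pw'=\alpha w$.

\subsection{Continuous Sample Spaces}

Let $f_\theta$ be positive densities on a connected open subset of $\mathbb R^k$, with $f_\theta(x)$ and its $\theta$-gradient jointly continuous. Assume that the components of the score $\psi_\theta$ are linearly independent with mean zero, and that $\psi_\theta$ and $f_\theta^\alpha\psi_\theta$ are square integrable under $f_\theta$. Let $\Sigma_\alpha$ be the sandwich variance of Basu et al.\ (1998) for independent observations.

\begin{proposition}\label{P:cont}
For each $\alpha>0$, the set $\{\theta:\Sigma_\alpha(\theta)=\Sigma_0(\theta)\}$ is a countable union of nowhere dense sets. In particular, no such model is $\alpha$-efficient.
\end{proposition}

\section{Concluding Remarks}

The coincidence seen in the reflecting random walk is caused by ties, and linearity is not sufficient for it. For a single tuning parameter, linearity is not necessary either, and the efficient models form the nonlinear family of Theorem \ref{T:main}.

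Two limits of these results should be noted. Theorem \ref{T:main} describes a model near its generic points, and does not list the ways in which local pieces join across the walls of the chambers. Also, when the common estimating equations have several roots, the two objective functions need not rank them in the same order. Neither issue arises for tied models.

\appendix
\section{Technical Derivations and Proofs}

\subsection{Proof of Proposition \ref{P:crit}}

Each row of $P-(\widehat\pi_{ij})$ sums to zero, so
\begin{equation}\label{U2}
U_\alpha=\sum_{(i,j)\in C}\widehat\pi_{io}\,(A_\alpha J)_{ij}\,(p_{ij}-\widehat\pi_{ij})/p_{ij}.
\end{equation}
Put $Z_\alpha=(A_\alpha J)\Psi_\alpha^{-1}$. Then $\Sigma_\alpha=\langle Z_\alpha,Z_\alpha\rangle$ by (\ref{Sigma}), and implicit differentiation of (\ref{U2}) gives the influence function $\langle Z_\alpha,D-P\rangle$. The matrices $D-P$ span $\mathcal T$, so (ii) says that $Z_\alpha=Z_0$.

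The components of $Z_0$ form a basis of $V_\theta$, and $\langle J,Z_\alpha\rangle$ is the identity for every $\alpha$. Hence $Z_0$ is the orthogonal projection of $Z_\alpha$ on $V_\theta$, and $\Sigma_\alpha-\Sigma_0=\langle Z_\alpha-Z_0,Z_\alpha-Z_0\rangle$. So (i) and (iii) are also equivalent to $Z_\alpha=Z_0$. Finally, (iii) says that $A_\alpha J=JM^t$ for a nonsingular $M$, and by (\ref{U2}) this is equivalent to (iv). \qed

\subsection{Identities for One Row}

Let $\E$ denote expectation over $j$ under $p$. Put
$$
f_k=\frac1{p^\alpha-t_k},\qquad S_k=\E f_k^2,\qquad \omega_k(v)=\sum_jf_{k,j}v_j ,
$$
and write $\partial_l$ for differentiation along the vector field $v^l=pf_l$.

\begin{lemma}\label{L}
\begin{itemize}
\item[(a)] The $v^k$ form a basis of the tangent space of the chamber, with $\omega_k(v^l)=\delta_{kl}S_k$ and $A_\alpha v^k=t_kv^k$.
\item[(b)] For $k\neq l$,
$$\partial_lt_k=\frac{\alpha t_k}{t_k-t_l},\qquad \partial_l\omega_k=\frac{\alpha t_l}{(t_k-t_l)^2}(\omega_k-\omega_l).$$
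\item[(c)] We have $dR_k=-t_k^{1-1/\alpha}\omega_k$, and
$$\partial_lL(z)+\frac{\alpha z}{z-t_l}L'(z)=0 .$$
\item[(d)] The node $t_k$ is not constant on any arc of an integral curve of $v^k$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.}
We use repeatedly that $\E f_k=0$, that $p^\alpha f_k=1+t_kf_k$, and that
\begin{equation}\label{pf}
f_kf_l=(f_k-f_l)/(t_k-t_l),\qquad k\ne l.
\end{equation}
These give $\E f_kf_l=0$ and $A_\alpha v^k=p(1+t_kf_k)-p=t_kv^k$, which proves (a). They also give $\E f_k^2f_l=S_k/(t_k-t_l)$.

We have $\partial_lp=pf_l$ and $\partial_lp^\alpha=\alpha p^\alpha f_l$. Differentiating $\E f_k=0$ therefore gives
$$
S_k\,\partial_lt_k=\alpha\,\E(p^\alpha f_k^2f_l)=\alpha t_kS_k/(t_k-t_l).
$$
It follows that $\partial_l(p^\alpha-t_k)=-\alpha t_l(p^\alpha-t_k)f_l/(t_k-t_l)$. Hence $\partial_lf_k=\alpha t_lf_kf_l/(t_k-t_l)$, and (\ref{pf}) completes (b).

Next, $\partial L/\partial p_j=z^{1-1/\alpha}/(z-p_j^\alpha)$. Since $L'(t_k)=0$, this gives the formula for $dR_k$. Partial fractions and $\Phi(t_l)=0$ give $\partial_lL=z^{1-1/\alpha}\Phi(z)/(z-t_l)$, which proves (c).

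For (d), suppose that $t_k=t$ on an arc. Every entry then solves the autonomous equation $\dot p=p/(p^\alpha-t)$. Its solutions move away from $t^{1/\alpha}$, stay positive, exist for all later times, and are analytic in time. Their sum equals one on an interval, and hence at all later times. But while the largest entry is at most one, its speed is at least its initial value. It must therefore exceed one, a contradiction. \qed

\subsection{Proof of Theorem \ref{T:coord}}

Parts (a) and (c) of Lemma \ref{L} prove everything except injectivity. For this we use two results of Gale and Nikaido (1965). A square matrix $B$ has positive principal minors if every $y\neq0$ has an index $k$ with $y_k(By)_k>0$. A differentiable map on a rectangle is injective if its Jacobian has positive principal minors everywhere.

Identify the chamber with $(0,\infty)^{m-1}$ through $y_k=\log(x_{k+1}/x_k)$. Take a nonzero tangent vector $\sum_kb_kv^k$ and put $\rho(z)=\sum_kb_k/(z-t_k)$. On this vector, $-dR_k$ has the sign of $b_k$, and $dy_k=\rho(x_{k+1}^\alpha)-\rho(x_k^\alpha)$. It suffices to find $k$ with $b_k\,dy_k>0$.

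Suppose that there is none. For every $k$ with $b_k\ne0$, the function $\rho$ then takes all real values on $[x_k^\alpha,x_{k+1}^\alpha]$. Choose $z_0>x_m^\alpha$ such that $\rho(z_0)$ differs from all the $\rho(x_k^\alpha)$. The equation $\rho(z)=\rho(z_0)$ has one solution for each pole of $\rho$, and the further solution $z_0$. This exceeds the degree of $\rho$. \qed

\subsection{Proof of Theorem \ref{T:main}}

\paragraph{Step 1: An efficient model is a product of curves.}
Assume $\alpha$-efficiency, and write $t_{ik}$, $R_{ik}$, $v^{ik}$ for the quantities belonging to row $i$. Call $\theta$ \emph{generic} if the following are constant near $\theta$: the chamber of each row, the ties among the nodes $t_{ik}$, and the set of indices $(i,k)$ for which $dR_{ik}$ vanishes on $V_\theta$. The zero set of a continuous function has a nowhere dense boundary, so generic points form a dense open set. We work near one of them.

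Divide the indices $(i,k)$ into classes with equal nodes. A class contains at most one index from each row. The space $V_\theta$ is spanned by its intersections $V_e$ with the eigenspaces $\mathrm{span}\{v^{ik}:(i,k)\in e\}$, where $e$ runs over the classes. Hence the map $\theta\mapsto(R_{ik})_{(i,k)\in e}$ has rank $\dim V_e$. These ranks are lower semicontinuous and add up to $d$, so they are locally constant. By the constant rank theorem, the image of each map is locally a manifold $\mathcal M_e$. The model is contained in $\prod_e\mathcal M_e$ and has the same dimension, so it is open in this product.

Suppose that $\dim\mathcal M_e\ge2$. Choose $(i,k)\in e$ with $dR_{ik}\neq0$, and move along a curve in $\mathcal M_e$ on which $R_{ik}$ is constant, keeping the other factors fixed. Row $i$ is then constant, and so is the common node of the class. Some other row traverses an arc of the coordinate line belonging to this node. This contradicts Lemma \ref{L}(d). So every $\mathcal M_e$ is a point or a curve.

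\paragraph{Step 2: Blocks.}
Let $u_1,\ldots,u_d$ be parameters on these curves and $t_1,\ldots,t_d$ their nodes. Then
\begin{equation}\label{gil}
\frac{\partial p_{ij}}{\partial u_l}=\gamma_{il}\frac{p_{ij}}{p_{ij}^\alpha-t_l},\qquad \gamma_{il}\neq0,
\end{equation}
for $i$ in a nonempty set $I_l$, and the other rows do not depend on $u_l$. Let $k\ne l$ and $i\in I_k\cap I_l$. Lemma \ref{L}(b) gives
$$
\partial t_k/\partial u_l=\gamma_{il}\,\alpha t_k/(t_k-t_l)\neq0 .
$$
For any $i'\in I_k$, the node $t_k$ is also a function of row $i'$ alone. Hence $i'\in I_l$, and the same formula shows that $\gamma_{i'l}=\gamma_{il}$. Any two sets $I_k$, $I_l$ are therefore equal or disjoint. A set that occurs once is a block of type (I). On a set that occurs $r\ge2$ times, (\ref{gil}) becomes (\ref{Loe}).

In the latter case choose any row as the leader. It fills a piece of a coordinate plane. By (\ref{Loe}), every $z=p_{ij}^\alpha$ solves
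\begin{equation}\label{flow}
\partial z/\partial u_l=\alpha\gamma_l\,z/(z-t_l),\qquad l=1,\ldots,r .
\end{equation}
The singularities of the leader's function $L$ solve (\ref{flow}). So do its remaining critical points, by Lemma \ref{L}(b), and its regular level points, by Lemma \ref{L}(c). By uniqueness of solutions, the entries move as in rule (II).

It remains to compare the reflections. Let $\widetilde L$ belong to another row of the set. Vary only $u_l=u$, starting from $u=0$, and indicate the dependence on $u$ by a subscript. By Lemma \ref{L}(c), both $L_u$ and $\widetilde L_u$ are constant along solutions of (\ref{flow}), and the minimum value $L_u(t_l(u))$ is strictly monotone in $u$. Take $z\neq t_l(0)$ close to $t_l(0)$, and let $u^*$ be the parameter at which this minimum value reaches $L_0(z)$. The two solutions of $L_u(\cdot)=L_0(z)$ that start at $z$ and at $\iota(z)$ satisfy (\ref{flow}), and both tend to $t_l(u^*)$ as $u\to u^*$. Hence
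$$
\widetilde L_0(z)=\widetilde L_{u^*}(t_l(u^*))=\widetilde L_0(\iota(z)).
$$
The reflections agree, and necessity in (ii) is proved.

\paragraph{Step 3: Rule (II) preserves row sums.}
Now start from the data of rule (II), with base point $u=0$, and define $\gamma_l$ by the motion of the leader. As in Step 2, the $\alpha$-th powers of the entries $\widetilde p_j(u)$ of another row solve (\ref{flow}). We show that $\sum_j\widetilde p_j(u)=1$.

Near $t_l(0)$ we can write $L_0=\text{constant}+\zeta^2$ in an analytic coordinate $\zeta$. The reflections agree, so $\widetilde L_0$ is even in $\zeta$. Thus $\widetilde L_0=h_l\circ L_0$ with $h_l$ holomorphic. Choose $\delta>0$ so small that this holds on a neighbourhood of the closed complex disc $\Delta_l$ of radius $3\delta$ about $t_l(0)$. We also require that these discs be disjoint and avoid $0$ and the singularities of $L_0$ and $\widetilde L_0$.

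For small $u$, let $g(z)$ be the value at $u$ of the complex solution of (\ref{flow}) that starts at $z$ and is integrated along the segment from $0$ to $u$. It is defined for all $z$ at distance more than $\delta$ from the points $t_l(0)$. There $g(z)-z$ is uniformly small. Integrating (\ref{flow}) for $\log z$ shows that $\log(g(z)/z)$ is holomorphic in this region, including at $0$, and tends to zero at infinity. Consider
$$
\Omega=\{g(z)/z\}^{1/\alpha}\,\widetilde\Phi_0(z)\,dz .
$$
Its residues in this region add up to $\sum_j\widetilde p_j(u)$, and its integral over a large circle is $2\pi\sqrt{-1}$.

On the circle of radius $2\delta$ about $t_l(0)$, Lemma \ref{L}(c) gives $L_0=L_u\circ g$. Hence
$$
\Omega=-\alpha g^{1/\alpha}\,d\widetilde L_0=-\alpha g^{1/\alpha}\,d(h_l\circ L_u\circ g).
$$
This is the pull-back under $g$ of a form that is holomorphic on $\Delta_l$, so its integral over the circle is zero. The residue theorem now proves (i), and (\ref{Loe}) holds for the block.

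\paragraph{Step 4: Sufficiency.}
In a block of either type, $\partial P/\partial u_l$ has the form (\ref{gil}) and its rows sum to zero. So $t_l$ is a node of every row of the block, and $\partial P/\partial u_l$ is an eigenvector of $A_\alpha$ by Lemma \ref{L}(a). Proposition \ref{P:crit} gives $\Sigma_\alpha=\Sigma_0$ on a dense set, and hence everywhere by continuity. This completes (ii).

\paragraph{Step 5: Irrational $\alpha$.}
Suppose that two rows share a reflection $\iota$ at a node $t$. The rational function $\rho=\widetilde\Phi/\Phi=\widetilde L'/L'$ then satisfies $\rho\circ\iota=\rho$. If $\rho$ is constant, it equals $1$, and the rows have the same entries. Otherwise $\iota$ is an algebraic function. Differentiating $L\circ\iota=L$ gives
$$
\{\iota(z)/z\}^{1/\alpha}=\iota'(z)\,\Phi(\iota(z))/\Phi(z).
$$
The right side and $\iota(z)/z$ are both meromorphic on the compact Riemann surface of $\iota$. The latter is not constant, because $\iota(t)=t$ and $\iota'(t)=-1$, so it has a zero. Comparing the residues of the logarithmic derivatives at this zero shows that $1/\alpha$ is rational. \qed

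\subsection{Proof of Theorem \ref{T:two}}

Every $A_\alpha$ preserves the tangent space of a tied model, so (iii) implies (ii), and (ii) implies (i). Assume efficiency at $\alpha$ and at $\beta\neq\alpha$, and work near a point that is generic for both. We use Descartes' rule of signs: a nonzero combination of $1$, $x^\alpha$, $x^\beta$ has at most two positive zeros, counted with multiplicity.

\paragraph{Step 1: A moving row fills an open part of its chamber.}
This is clear for $m=2$, so let $m\ge3$. Identify a tangent vector $v=pf$ of the chamber with the centred function $f$, and use the inner product $(f,f')=\E ff'$. Put $a=p^\alpha-\E p^\alpha$ and $b=p^\beta-\E p^\beta$. These are linearly independent by Descartes' rule. From $A_\alpha f=p^\alpha f-(a,f)$ we obtain
\begin{align}
(A_\alpha A_\beta-A_\beta A_\alpha)f&=(a,f)\,b-(b,f)\,a,\label{c1}\\
A_\alpha b-A_\beta a&=(\E p^\alpha)\,b-(\E p^\beta)\,a .\label{c2}
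\end{align}
The projection $W$ of $V_\theta$ on the row is invariant under both operators, and so is its orthogonal complement $W^\perp$ in the tangent space of the chamber. Suppose that both are nonzero. Each contains an eigenvector $f_k$, and $(a,f_k)=1$, so $a$ is orthogonal to neither. By (\ref{c1}), $(a,f)(b,f')=(b,f)(a,f')$ for $f\in W$ and $f'\in W^\perp$. This makes $b$ a multiple of $a$, a contradiction.

Thus the two operators have no common invariant subspace other than zero and the whole space. In particular, every row in a block with $r$ parameters has $m=r+1$.

\paragraph{Step 2: Blocks with $r\geq2$.}
Two moving rows lie in the same block exactly when their derivatives have the same kernel. So the blocks for $\alpha$ and for $\beta$ coincide. Take two rows of a block, and mark the second by a tilde. Let $N$ be the linear bijection that sends the velocity of the first row to that of the second. Its graph is invariant, so $NA_\alpha=\widetilde A_\alpha N$, and similarly for $\beta$. Hence $N^*N$ commutes with $A_\alpha$ and $A_\beta$, and by Step 1 it is a scalar $\kappa$.

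By (\ref{Loe}), $Nf_k=\widetilde f_k$ for all $k$. Since $(a,f_k)=(\widetilde a,\widetilde f_k)=1$, we get $N^*\widetilde a=a$. In the same way $N^*\widetilde b=b$. Apply (\ref{c1}) for the second row to $Nf$, and then apply $N^*$. Comparison with (\ref{c1}) for the first row gives $\kappa=1$. Now (\ref{c2}) shows that the two rows have the same value of $\E p^\alpha$.

Extend $N$ by $N1=1$. It is then an isometry that carries multiplication by $p^\alpha$ to multiplication by $\widetilde p^{\,\alpha}$. So the law of $p^\alpha$ under $p$ equals that of $\widetilde p^{\,\alpha}$ under $\widetilde p$. The rows therefore have the same values with the same multiplicities.

\paragraph{Step 3: Blocks with $r=1$.}
A row now has two values $x=q/n_1<y=(1-q)/n_2$, where $0<q<n_1/(n_1+n_2)$. Its node for the exponent $\lambda$ is
\begin{equation}\label{two}
t_\lambda(q)=(1-q)x^\lambda+qy^\lambda=\int z^\lambda\,d\sigma(z),\qquad \sigma=(1-q)\delta_x+q\delta_y .
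\end{equation}
We first show that the analytic curve $\Gamma=(t_\alpha,t_\beta)$ has nonzero derivative. With $s=q/(1-q)$, the equation $t_\lambda'(q)=0$ reads
$$
(y/x)^\lambda(1-\lambda s)=1-\lambda/s .
$$
It has at most one solution $\lambda>0$. This is clear for $s=1$. For $s<1$, the ratio $(1-\lambda/s)/(1-\lambda s)$ exceeds one only when $\lambda>1/s$, and it decreases there. For $s>1$, it exceeds one only when $\lambda<1/s$. There its logarithm divided by $\lambda$ is the increasing function $\sum_{k\ge1}(s^k-s^{-k})\lambda^{k-1}/k$.

For two rows of the block, $\Gamma(q)=\widetilde\Gamma(\phi(q))$ on an interval. Both curves are analytic immersions. Hence $\phi$ is analytic and strictly monotone, and it can be continued to the right until one of the rows reaches the boundary of its chamber. We cannot have $\phi\to0$, since then $\widetilde t_\alpha\to0$ while $t_\alpha\geq x^\alpha$ stays away from zero. So one row tends to a uniform vector, with entries $x_0$ say. In the limit $t_\alpha^{1/\alpha}=t_\beta^{1/\beta}=x_0$. By the strict inequality between power means, the other row also tends to a uniform vector with entries $x_0$. In particular $n_1+n_2=\widetilde n_1+\widetilde n_2$.

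Write $x=x_0-n_2\delta$ and $y=x_0+n_1\delta$, and define $\widetilde\delta$ similarly. The measure $\sigma$ has mean $x_0+(n_1-n_2)\delta+O(\delta^2)$ and variance $n_1n_2\delta^2+O(\delta^3)$. Moreover,
$$
t_\lambda^{1/\lambda}=\mathrm{mean}(\sigma)+\frac{\lambda-1}{2x_0}\mathrm{var}(\sigma)+O(\delta^3).
$$
Subtracting the cases $\lambda=\alpha$ and $\lambda=\beta$ gives $n_1n_2\delta^2\sim\widetilde n_1\widetilde n_2\widetilde\delta^2$. Either case then gives $(n_1-n_2)\delta=(\widetilde n_1-\widetilde n_2)\widetilde\delta+O(\delta^2)$. Thus $(n_1-n_2)/\sqrt{n_1n_2}$ is the same for both rows, and so $(n_1,n_2)=(\widetilde n_1,\widetilde n_2)$.

If $\phi(q)\ne q$, the intervals $[x,y]$ and $[\widetilde x,\widetilde y]$ are strictly nested. Take a nonzero combination of $1$, $z^\alpha$, $z^\beta$ that vanishes at the two inner endpoints. It has the same nonzero sign at the two outer endpoints. Its integrals under $\sigma$ and $\widetilde\sigma$ then differ, contrary to $\Gamma(q)=\widetilde\Gamma(\phi(q))$. So the two rows have the same entries.

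\paragraph{Step 4: From local to global.}
Near each generic point, the model is an open part of a tied model. On a dense set, $V_\theta$ thus takes values in a finite collection of subspaces. It is continuous and $\Theta$ is connected, so it is constant. Hence $P(\Theta)$ is open in one affine space, and (iii) follows. \qed

\subsection{Proof of Theorem \ref{T:lin}}

Sufficiency follows from Theorem \ref{T:two} and, for the relaxation, from (\ref{two}), which gives $t_1=q(1-q)(1/n_1+1/n_2)$. For necessity it is enough to work near one generic point, since the model is affine.

The velocities of a moving row form a constant space $W$. Suppose that $v^l\in W$ and that $R_k$ is constant on the model. Then $\omega_k$ vanishes on $W$ along the model, and so does $\partial_l\omega_k$. But $(\partial_l\omega_k)(v^l)\ne0$ by Lemma \ref{L}(b). Hence every row in a block with $r$ parameters has $m=r+1$, and any two rows of the block are related by an affine bijection. Let $N$ be its linear part.

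Let $r\geq2$. By (\ref{Loe}), $Nv^l=\widetilde v^l$. Hence $\widetilde\omega_k\circ N=\kappa_k\omega_k$, where $\kappa_k=\widetilde S_k/S_k$. Apply $\partial_l$, with $l\neq k$, and compare the coefficients of $\omega_l$ by Lemma \ref{L}(b). This gives $\kappa_k=\kappa_l$. The Fisher forms $\sum_k\omega_k^2/S_k$ of the two rows are therefore proportional at each point.

In terms of the masses $q_k=n_kx_k$, the inverse Fisher form is $Q=\mathrm{Diag}(q)-qq^t$. Identifying the two affine spaces by the bijection, we have $\widetilde Q=\rho Q$ for a rational function $\rho$. On the complex affine space $\{\sum q_k=1\}$, which has dimension at least two, $Q$ vanishes only at the vertices of the simplex. So $\rho$ has no hypersurface of poles and is a polynomial. Comparing degrees shows that it is a nonzero constant. The bijection thus sends vertices to vertices, that is, it permutes the masses. For corresponding masses, $Nv^l=\widetilde v^l$ now reads $(x^\alpha-t_l)^{-1}=(\widetilde x^\alpha-t_l)^{-1}$. So the values and the multiplicities agree.

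Let $r=1$. The function $t_\alpha$ in (\ref{two}) is positive and analytic on $0<q<1$, and tends to zero at both ends. The identity $t_\alpha(q)=\widetilde t_\alpha(\phi(q))$, with $\phi$ affine, persists while $q$ and $\phi(q)$ both lie in $(0,1)$. Hence $\phi$ maps $(0,1)$ onto itself, and after relabelling $\phi(q)=q$. We obtain
$$
(n_1^{-\alpha}-\widetilde n_1^{-\alpha})\,q^\alpha(1-q)+(n_2^{-\alpha}-\widetilde n_2^{-\alpha})\,q(1-q)^\alpha=0 .
$$
For $\alpha\ne1$ both coefficients must vanish, and for $\alpha=1$ their sum must vanish. \qed

\subsection{Proof of Proposition \ref{P:bias}}

For each group, the MLE functional averages over the rows of the group the total probabilities of the $m$ sets of tied positions, using the stationary weights. On $\mathcal N_\epsilon$ its value is therefore $(1-\epsilon)q+\epsilon q'$, where $q'$ is a collection of probability vectors. Conversely, for every such $q'$, the matrix
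$$
P((1-\epsilon)q+\epsilon q')=(1-\epsilon)P(q)+\epsilon P(q')
$$
belongs both to $\mathcal N_\epsilon$ and to the model. Every Fisher consistent functional takes the value $(1-\epsilon)q+\epsilon q'$ there. \qed

\subsection{Proof of Proposition \ref{P:w}}

Proposition \ref{P:crit} and Lemma \ref{L}(a) remain valid with $w(p)$ in place of $p^\alpha$. Define $H$ by $H(w(p))=pw'(p)$. As in Lemma \ref{L}(b),
$$
\partial_lt_k=\E(Hf_k^2f_l)/S_k,\qquad \partial_lf_k=-f_k^2(Hf_l-\partial_lt_k).
$$
An efficient surface is tangent to two of the three fields, say $v^1$ and $v^2$. It is then tangent to their Lie bracket $p(\partial_2f_1-\partial_1f_2)$. Using (\ref{pf}) and $\E f_k^2f_3=S_k/(t_k-t_3)$, we get
$$
0=\E\{f_3(\partial_2f_1-\partial_1f_2)\}=\Big(\frac1{t_1-t_3}-\frac1{t_2-t_3}\Big)\E(Hf_1f_2f_3).
$$
Put $a_i=w(x_i)$. Taking residues in $\Phi(z)=\prod_k(z-t_k)/\prod_i(z-a_i)$ gives
$$
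n_ix_i=\prod_k(a_i-t_k)\Big/\prod_{i'\neq i}(a_i-a_{i'}).
$$
So $\E(Hf_1f_2f_3)$ is the third divided difference of $H$ at $a_1,\ldots,a_4$. Hence $H$ agrees at these four points with a polynomial of degree at most two.

Fix $s\in(0,1)$. Apply this to rows that contain three distinct values with sum $1-s$, once each, and the value $s/n$ exactly $n$ times. The polynomial determined by the three values agrees with $H$ at $w(s/n)$ for all large $n$, so it is the same for all such triples. Thus $H$ is a polynomial of degree at most two on $w((0,1-s))$. Let $s\downarrow0$. \qed

\subsection{Proof of Proposition \ref{P:cont}}

Suppose that $\Sigma_\alpha(\theta)=\Sigma_0(\theta)$. By the projection argument of Proposition \ref{P:crit}, the symmetric operator $s\mapsto f_\theta^\alpha s-\E_\theta(f_\theta^\alpha s)$ preserves the span of the scores. It has an eigenfunction $s\neq0$ there, so $(f_\theta^\alpha-t)s$ is constant for some $t$. The function $s$ is continuous and has mean zero on a connected set. It therefore vanishes somewhere, and the constant is zero. Hence $f_\theta$ is constant on the open set $\{s\ne0\}$.

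By connectedness, $s$ is not locally constant on that set. So there is a ball $B$, with rational centre and radius, on which $f_\theta$ is constant and $s$ is not. The set $F_B$ of parameters whose density is constant on $B$ is closed, and at its interior points all scores are constant on $B$. Thus $\theta$ lies on the boundary of $F_B$. There are countably many such boundaries and each is nowhere dense. The last statement follows from Baire's theorem. \qed

\end{document}
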